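# A Complete Deontic Stit Logic of Conditional Expected Utility over Finite Single-Valued Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Act-utilitarian stit theory derives what agents ought to do from one assignment of values to histories. The completeness theorem for its extension with knowledge, belief and expected utility, however, uses three unrelated assignments, one for each sense of obligation. In this work we axiomatize that logic over its intended models, which are finite, have a single value function, and allow any finite number of agents. One known additional schema suffices. We then add conditional doxastic oughts, interpreted by maximization of conditional expected utility, and give a complete axiom system for them. This system is infinite, and we show that no finite one exists under the usual rules. In both languages, every satisfiable formula has a model of exponential size with values in $\{0,1,2\}$, and satisfiability is NEXPTIME-complete for every fixed non-empty finite set of agents.

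## 1 Introduction

An agent may be judged by what was best in fact, by what was best given her knowledge, or by what was best given her beliefs. Stit theory represents these standards as objective, subjective and doxastic oughts. The first comes from Horty's dominance semantics [7] and was axiomatized by Murakami [11]. Knowledge-sensitive oughts were studied in [8] and [14]. Ramírez Abarca and Broersen [15] added conditional beliefs and a doxastic ought based on expected utility.

The three oughts are meant to evaluate the same outcomes by the same values. Yet the soundness, completeness and decidability theorem of [15] concerns models with a separate value function for each ought. The difference is visible in the language. Ramírez Abarca [13] showed that a single value function validates a schema (ConSO), which says that subjective and objective oughts never conflict. He left open whether his system with this schema is complete, and proved completeness for two-function models after removing it.

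A second problem concerns revision. Suppose that a doctor must decide whether to treat a patient whose condition may be severe or mild. To assess her decision, we may ask what she ought to do on her present beliefs, and also what she ought to do on learning that the case is severe. The conclusion of [15] proposes conditional doxastic oughts for this purpose and leaves their axiomatization open. Pearl [12] treats conditional oughts through order-of-magnitude expected utilities. Cignarale [4] derives obligations from expected values in action model logic, where maximality is expressed by special atoms. Neither work addresses the stit semantics.

We solve both problems for the finite models of [15].

- Adding (ConSO) to the system of [15], read as in Remark 3, gives completeness with one value function. The proof also settles the question of [13].
- Conditional doxastic oughts are completely axiomatized by means of a *maximum principle*, an infinite family of schemata that cannot be replaced by finitely many.
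- Exponentially many indices and three utility values suffice, and satisfiability is NEXPTIME-complete.

Section 2 recalls the underlying logic, and Section 3 introduces conditional doxastic oughts. Section 4 presents the proof systems and the theorems, and Section 5 concludes. The theorems are proved in the Appendix.

## 2 Epistemic Deontic Stit with Beliefs

Fix a non-empty finite set $Ags$ of agents and a countable set of atoms.

**Definition 1 (Language).** The language $\mathcal L_0$ is given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box\varphi\mid[\alpha]\varphi\mid K_\alpha\varphi\mid B_\alpha^{\varphi}\varphi\mid O_\alpha\varphi\mid S_\alpha\varphi\mid D_\alpha\varphi .$$

The operators $O_\alpha,S_\alpha,D_\alpha$ are the objective, subjective and doxastic oughts, written $\odot[\alpha]$, $\odot_{\mathcal S}[\alpha]$, $\odot_{\mathcal B}[\alpha]$ in [15]. We write $B_\alpha$ for $B_\alpha^\top$, and we omit the subscript $\alpha$ when it is fixed.

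**Definition 2 (Models).** A *model* is based on a finite non-empty strict partial order of moments without backward branching. Histories are maximal chains, and indices are pairs $\langle m,h\rangle$ with $m\in h$. We identify a moment with its set of indices. A model has a valuation on indices, one function $\mathbf{Value}$ from histories to reals, and the following data for each agent.

- A partition of each moment into *actions*. Histories that share a later moment belong to the same action. Any selection of one action per agent at a moment has non-empty intersection (IA).
- A partition of the indices into *information sets*. Each is a union of actions (OAC). If some information set meets both $m$ and $m'$, then every information set meeting $m$ meets $m'$ (Unif-H).
- A conditional probability $\mu$ on sets of indices. For $Y\neq\emptyset$, $\mu(\cdot\mid Y)$ is a probability concentrated on $Y$. Moreover $\mu(\cdot\mid\emptyset)=1$, and $\mu(X\cap Y\mid Z)=\mu(X\mid Y\cap Z)\,\mu(Y\mid Z)$.

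**Remark 1.** These are the finite *dcpbt*-models of [15], with the convention that conditioning on a non-empty set gives a genuine probability. That convention underlies the weak consistency axiom for belief in [15].

Such a $\mu$ is described by ranks and positive weights (cf. [1]). Give rank $0$ to the support of $\mu$ conditional on all indices, rank $1$ to its support conditional on the remaining indices, and so on. Use these probabilities as weights. By the product rule, $\mu(\cdot\mid Y)$ is the normalized weight on the lowest-ranked elements of $Y$. Conversely, any ranks and positive weights define a conditional probability in this way.

We write $A_X$ for the set of lowest-ranked elements of $A\cap X$.

By (Unif-H), the indices are partitioned for each agent into *situations*. A situation is the union of the moments that a given information set meets. Within a situation, every information set meets every moment. The epistemic clusters of [15] are these intersections, so its comparisons of actions through clusters can be stated as comparisons of information sets.

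A *state* for $\alpha$ at $m$ is an intersection of one action of each other agent, or $m$ itself if there is no other agent. Write $X\le Y$ if no value occurring in $X$ exceeds a value occurring in $Y$.

- For actions at $m$, put $L\preceq L'$ if $L\cap Q\le L'\cap Q$ for every state $Q$ at $m$.
- For information sets in a situation $E$, put $A\preceq A'$ if $A\cap Q\le A'\cap Q$ for every state $Q$ at every moment of $E$.

All these intersections are non-empty, so both relations are transitive. We say that $X$ is *dominated* by $Y$ if $X\preceq Y$ and $Y\not\preceq X$. Let $\mathrm{Opt}(m)$ be the set of undominated actions at $m$, and $\mathrm{Sub}(E)$ the set of undominated information sets in $E$.

**Definition 3 (Truth).** Atoms and connectives are interpreted as usual, and $\|\varphi\|$ is the truth set of $\varphi$. Consider an index with moment $m$, action $L$, information set $A$ and situation $E$. A modal formula holds there iff its argument holds throughout the following set:

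| $\Box$ | $[\alpha]$ | $K$ | $B^\psi$ | $O$ | $S$ |
|---|---|---|---|---|---|
| $m$ | $L$ | $A$ | $A_{\Vert\psi\Vert}$ | $\bigcup\mathrm{Opt}(m)$ | $\bigcup\mathrm{Sub}(E)$ |

The clause for $D$ is a special case of the next definition.

## 3 Introducing Conditional Doxastic Oughts

**Definition 4 (Full syntax and semantics).** The language $\mathcal L_1$ has operators $D_\alpha^\psi$ for all formulas $\psi$, with $D_\alpha=D_\alpha^\top$. For an information set $A$ meeting $X$, put
$$EU(A\mid X)=\sum_{\langle m,h\rangle\in A\cap X}\mu(\{\langle m,h\rangle\}\mid A\cap X)\,\mathbf{Value}(h).$$
Among the information sets in $E$ that meet $X$, let $\mathrm{Best}(E,X)$ consist of those that maximize this number. Then $D^\psi\varphi$ holds at an index of $E$ iff $\bigcup\mathrm{Best}(E,\|\psi\|)\subseteq\|\varphi\|$.

**Remark 2.** For $\psi=\top$ this is the doxastic ought of [15]. One might instead require $\varphi$ only at the $\psi$-indices of the best information sets. Call that operator $\tilde D^\psi$. Then $\tilde D^\psi\varphi$ is equivalent to $D^\psi(\psi\to\varphi)$, and $D^\psi\varphi$ is equivalent to $\tilde D^\psi K\varphi$. So the two readings are interdefinable.

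Different conditions are linked by the averaging property of conditional expectation, familiar from Jeffrey's decision theory [9]. The belief operators can express a sufficient condition for one expectation to be an average of others. Take formulas $\vec\psi=(\psi_1,\dots,\psi_k)$ and a vector $c\in\mathbb Q_{\ge0}^k$. Let $(c\cdot\vec\psi=1)$ abbreviate
$$\bigvee_{J:\ \sum_{j\in J}c_j=1}\Big(\bigwedge_{j\in J}\psi_j\wedge\bigwedge_{j\notin J}\neg\psi_j\Big).$$
Similar Boolean encodings are used in logics of qualitative probability [6]. Define
$$\mathrm{Mix}(\psi;c,\vec\psi):=\bigwedge_{j:\,c_j>0}\big(B^{\psi_j}\psi\wedge\neg B^\psi\neg\psi_j\big)\ \wedge\ B^\psi(c\cdot\vec\psi=1).$$
This formula expresses condition (i) of the following lemma.

**Lemma 1.** *Let $A$ be a finite ranked set that meets $X$, and let $X_1,\dots,X_k$ be sets. The following are equivalent.*

*(i) $A_{X_j}\subseteq X$ and $A_X\cap X_j\ne\emptyset$ whenever $c_j>0$, and $\sum_jc_j\mathbf 1_{X_j}=1$ on $A_X$.*

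*(ii) $A$ meets $X_j$ whenever $c_j>0$, and $\mathbf 1_{A_X}=\sum_jc_j\mathbf 1_{A_{X_j}}$.*

*Proof.* Let $c_j>0$. Either condition implies that $A_{X_j}\subseteq X$, and that $A\cap X_j$ is non-empty with the same least rank as $A\cap X$. Hence either implies $A_{X_j}=A_X\cap X_j\neq\emptyset$. Given these equalities, (i) and (ii) say the same thing. ∎

### 3.1 Example

Let the doctor be the only agent. She cannot distinguish a moment where the case is severe ($s$) from one where it is mild. Her information sets are treating ($t$) and refraining, each with one index at each moment.

| | value if severe | value if mild | probability of $s$ | expected utility |
|---|---|---|---|---|
| treat | 1 | 3 | 0.9 | 1.2 |
| refrain | 0 | 2 | 0.1 | 1.8 |

Here $D^st\wedge D^{\neg s}t\wedge D\neg t$ holds. Reasoning by cases fails, as in Simpson's paradox, because the semantics of [15] lets probabilities depend on the action.

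Some connections between conditions survive. In any model, suppose that an option best given $s$ is fully confident of $s$, and that an option best given $\neg s$ is fully confident of $\neg s$. Then neither conditional maximum exceeds the unconditional one. So an unconditionally best option that gives both cases positive probability must be best in each case. The schema (Max) below generalizes this argument.

## 4 Axiomatization and Logic Properties

A non-negative square matrix $(c_{ij})$ is *irreducible* if the directed graph with edges $\{(i,j):c_{ij}>0\}$ is strongly connected.

**Definition 5 (Proof systems).** The system $\Lambda_1$ has modus ponens and necessitation for all modal operators. Its axioms are the tautologies, the **S5** schemata for $\Box,[\alpha],K$, the distribution schema for $O,S,B^\psi,D^\psi$, and the following.

*Agency and knowledge*, where the $\alpha_i$ are distinct:
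$$\Box\varphi\to[\alpha]\varphi,\qquad K\varphi\to[\alpha]\varphi,\qquad \Diamond K\varphi\to K\Diamond\varphi,\qquad \bigwedge_i\Diamond[\alpha_i]\varphi_i\to\Diamond\bigwedge_i[\alpha_i]\varphi_i .$$

*Objective oughts:*
$$\Box\varphi\to O\varphi,\qquad \Box O\varphi\vee\Box\neg O\varphi,\qquad O\varphi\to O[\alpha]\varphi,\qquad O\varphi\to\Diamond[\alpha]\varphi .$$

*Subjective and doxastic oughts*, where $\Delta$ is $S$ or $D^\psi$:
$$K\Box\varphi\to\Delta\varphi,\qquad \Delta\varphi\to\Delta K\varphi,\qquad \Delta\varphi\to K\Box\Delta\varphi,\qquad \neg\Delta\varphi\to K\Box\neg\Delta\varphi,$$
$$S\varphi\to\Diamond K\varphi,\qquad \psi\wedge D^\psi\varphi\to\Diamond K\varphi .$$

*Belief:*
$$K(\psi\leftrightarrow\chi)\to(B^\psi\varphi\leftrightarrow B^\chi\varphi),\qquad K\varphi\to B^\psi\varphi,\qquad B^\psi\psi,\qquad \psi\to\neg B^\psi\bot,$$
$$B^\psi\varphi\to KB^\psi\varphi,\qquad \neg B^\psi\varphi\to K\neg B^\psi\varphi,$$
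$$B^\psi\varphi\to(B^{\varphi\wedge\psi}\chi\leftrightarrow B^\psi\chi),\qquad \neg B^\psi\neg\varphi\to\big(B^{\varphi\wedge\psi}\chi\leftrightarrow B^\psi(\varphi\to\chi)\big).$$

*Further schemata:*
$$S\varphi\to\neg O\neg\varphi\tag{ConSO}$$
$$D^\psi\neg K\neg\psi\tag{Cond}$$
$$\Big(\bigwedge_{l=1}^k\neg D^{\psi_l}\neg M_l\Big)\wedge D^{\psi_j}\chi\ \to\ D^{\psi_i}(M_i\to\chi)\tag{Max}$$

There is one schema (Max) for each irreducible non-negative rational $k\times k$ matrix and each entry $c_{ij}>0$. In it, $M_l=\mathrm{Mix}(\psi_l;c_l,\vec\psi)$, where $c_l$ is the $l$-th row.

The system $\Lambda_0$ is the restriction of $\Lambda_1$ to $\mathcal L_0$, without (Cond) and (Max).

**Remark 3.** $\Lambda_0$ is the system $\Lambda$ of [15] together with (ConSO). We read the belief axioms of $\Lambda$ with their conditions $\psi$ in place, and with $K$ in the antecedent of the extensionality axiom (A8), as soundness requires. The addition of (ConSO) is necessary. It fails when two value functions rank two actions in opposite ways, so it is not derivable in $\Lambda$.

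**Theorem 1 (Soundness, completeness and small models).** *For $i\in\{0,1\}$ and $\varphi\in\mathcal L_i$, the following are equivalent.*

1. *$\varphi$ is $\Lambda_i$-consistent.*
2. *$\varphi$ is satisfiable in a model.*
3. *$\varphi$ is satisfiable in a model with $2^{O(|\varphi|^2)}$ indices, rational probabilities, and values in $\{0,1,2\}$.*

**Theorem 2 (Complexity).** *Satisfiability is NEXPTIME-complete for both $\mathcal L_0$ and $\mathcal L_1$.*

Two features of Theorem 1 cannot be improved in general.

**Theorem 3.**

*(a) No finite set of formulas axiomatizes the validities of $\mathcal L_1$ under modus ponens, necessitation, uniform substitution and replacement of provable equivalents.*

*(b) If there is exactly one agent, some satisfiable formula of $\mathcal L_1$ has no model with at most two utility values.*

The logic of [13] has intention operators $I_\alpha$ in place of beliefs and doxastic oughts. Its *kiobt*-models carry, on each situation, a topology in which any two non-empty open sets meet. The formula $I\varphi$ holds if some non-empty open set is contained in $\|\varphi\|$. Its system $\Lambda_R$ amounts to the axioms above for $\Box,[\alpha],K,O,S$, including (ConSO), together with **KD** for $I$, $\Box K\varphi\to I\varphi$ and $I\varphi\to\Box KI\varphi$. Soundness is proved in [13], and completeness is posed there as an open problem.

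**Theorem 4.** *$\Lambda_R$ is complete for finite kiobt-models with one value function.*

## 5 Conclusion

For the language of [15], the only logical consequences of deriving all three oughts from one value function are those generated by (ConSO). Conditional doxastic oughts obey further laws, which come from averaging and which (Max) captures. They leave the complexity of the logic unchanged.

Our models use the freedom, present in [15], to let the probabilities of moments depend on the agent's action. The subclass with action-independent probabilities is not axiomatized here. Nor do we treat infinite models, in which maxima need not exist.

## Appendix

After proving soundness, we introduce *skeletons*, finite structures in which the three oughts are specified almost independently. Section B turns any skeleton into a model with one value function. Section C supplies the numbers that conditional oughts require, and Section D builds a small skeleton for any consistent formula.

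### A. Soundness

Apart from (ConSO) and (Max), the axioms follow directly from the truth conditions and Remark 1.

For (ConSO), it suffices to find at each moment $m$ an optimal action inside an undominated information set. Take $L\in\mathrm{Opt}(m)$, with information set $A$. If $A$ is undominated, we are done. Otherwise, finiteness gives an undominated $A'$ with $A\preceq A'$. Any action $L'\subseteq A'\cap m$ satisfies $L\preceq L'$. By transitivity, an action dominating $L'$ would dominate $L$. Hence $L'$ is optimal.

For (Max), suppose that its antecedent holds in $E$. Put $X_l=\|\psi_l\|$, and let $f_l$ be the maximal expected utility in $E$ given $X_l$. Suppose that $A\in\mathrm{Best}(E,X_l)$ satisfies $M_l$. Write $p$ for the weight function of Remark 1. Lemma 1(ii) gives
$$f_l=EU(A\mid X_l)=\sum_{r:\,c_{lr}>0}\lambda_r\,EU(A\mid X_r)\le\sum_{r:\,c_{lr}>0}\lambda_rf_r,\qquad \lambda_r=\frac{c_{lr}\,p(A_{X_r})}{p(A_{X_l})}.\tag{1}$$
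The $\lambda_r$ are positive and sum to $1$.

The antecedent supplies such an $A$ for every $l$. So if $f_l$ is largest among $f_1,\dots,f_k$, then $f_r=f_l$ whenever $c_{lr}>0$. By irreducibility, all the $f_l$ are equal.

Now take any $A\in\mathrm{Best}(E,X_i)$ satisfying $M_i$. Equality holds in (1) for $l=i$, so $EU(A\mid X_j)=f_j$. Thus $A\in\mathrm{Best}(E,X_j)$, and $\chi$ holds throughout $A$. ∎

### B. From Skeletons to Single-Valued Models

**Definition 6.** A *skeleton* is a finite non-empty set $W$ of points, with a valuation, a partition into moments, and the following data for each agent.

- **(S1)** Actions and information sets satisfying (IA), (OAC) and (Unif-H).
- **(S2)** A set $\mathrm{Opt}(m)$ of actions at each moment $m$, and a set $\mathrm{Sub}(E)$ of information sets in each situation $E$. For every $m\subseteq E$, some member of $\mathrm{Opt}(m)$ is contained in a member of $\mathrm{Sub}(E)$.
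- **(S3)** A rank function $W\to\mathbb N$ and, for each information set $A$, a finite non-empty set $U(A)$ of functions $A\to\mathbb Q\cap(0,1)$.

If $A$ meets $X$, its *score* given $X$ is the largest arithmetic mean over $A_X$ of a function in $U(A)$. The set $\mathrm{Best}(E,X)$ is defined by maximizing scores. Truth is then as in Definitions 3 and 4.

**Lemma 2.** *A formula satisfied in a skeleton is satisfied in a model with rational probabilities and values in $\{0,1,2\}$. The number of indices is polynomial in $|W|$ and $\max_A|U(A)|$.*

*Proof.* We make eight copies $(m,x)$, $1\le x\le 8$, of each moment, and several copies of each information set.

**Plans.** A *plan* of an agent is a triple $a=(A,u,z)$. Here $A$ is one of her information sets and $u\in U(A)$. The entry $z$ is either the symbol $*$ or a pair $(L,x)$, where $1\le x\le8$ and $L\subseteq A$ belongs to some $\mathrm{Opt}(m)$. In the first case the plan is *plain*. In the second it is *peaked at* $(m,x)$. Its *grade* is
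$$g(a)=\begin{cases}1&\text{if }A\notin\mathrm{Sub}(E),\\2&\text{if }A\in\mathrm{Sub}(E)\text{ and }a\text{ is peaked},\\3&\text{if }A\in\mathrm{Sub}(E)\text{ and }a\text{ is plain},\end{cases}$$
where $E$ is the situation of $A$. For $m\subseteq E$, define a set $Z(a,m,x)$ and a number $v(a,m,x)$:

- If $a$ is peaked at $(m,x)$ with action $L$, then $Z=L$ and $v=2$.
- Otherwise $Z=A\cap m$. In this case $v=1$ if $x\le 2g(a)$, and $v=0$ if $x>2g(a)$.

**The frame.** The indices at $(m,x)$ are the tuples $(w,x,(a_\alpha)_{\alpha\in Ags})$ such that each $a_\alpha$ is a plan of $\alpha$ in her situation containing $m$, and $w\in Z(a_\alpha,m,x)$ for all $\alpha$. Let $\pi$ send this tuple to $w$, and pull the valuation back along $\pi$. The tuple has value
$$\min_\alpha v(a_\alpha,m,x).$$
Two tuples are in the same information set of $\alpha$ if they have the same plan $a_\alpha$. We write $\hat a$ for the information set of the plan $a$. Two tuples at $(m,x)$ are in the same action of $\alpha$ if, in addition, their points lie in the same skeleton action of $\alpha$.

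To obtain a tree, put a root below all the moments $(m,x)$, and put one leaf above $(m,x)$ for each of its tuples. Histories then correspond to tuples and receive their values. Each added moment is a single action and a single information set for every agent. There is clearly no choice between undivided histories, and the added moments do not affect truth at tuples.

Any $w\in Z(a,m,x)$ extends to a tuple with plan $a$: give each other agent a plain plan for her information set containing $w$. Hence $\pi$ maps moments onto moments and actions onto actions. It maps $\hat a$ onto $A$, since $a$ has at most one peak.

An action at $(m,x)$ is specified by a plan $a$ and a skeleton action inside $Z(a,m,x)$. So (IA) follows from (IA) in the skeleton. (OAC) is immediate. Each $\hat a$ meets exactly the copies of the moments of $E$. This gives (Unif-H) and shows that $\pi^{-1}E$ is a situation.

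**Objective oughts.** Within a state at $(m,x)$, all tuples in which $\alpha$ has plan $a$ have value $\min(v(a,m,x),q)$, where $q\le 2$ depends only on the state. Some state has $q=2$, because every other agent has a plan peaked at $(m,x)$. Therefore $\preceq$ compares actions by their numbers $v$. Likewise, $\hat a\preceq\hat b$ iff $v(a,\cdot,\cdot)\le v(b,\cdot,\cdot)$ pointwise.

So the optimal actions at $(m,x)$ are those whose plans are peaked there. Their images are exactly the members of $\mathrm{Opt}(m)$.

**Subjective oughts.** A plain plan of grade 1 is dominated by any plan of grade 3. Suppose that $a$ has grade 1 and is peaked at $(m,x)$. By (S2), some plan $b$ of grade 2 is also peaked at $(m,x)$. Then $v(a,\cdot,\cdot)\le v(b,\cdot,\cdot)$, with strict inequality at $(m,x')$ for $x'\in\{3,4\}\setminus\{x\}$. Thus every plan of grade 1 is dominated.

No plan of grade 3 is dominated. All such plans in a situation have the same function $v$. Any plan of lower grade has $v=0$ at some copy with $x\in\{5,6\}$, where grade 3 has $v=1$.

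So the images of the undominated information sets are exactly the members of $\mathrm{Sub}(E)$.

**Beliefs and doxastic oughts.** Fix an agent. For each of her plans $a=(A,u,z)$ and each $w\in A$, choose two tuples $w^1,w^0\in\hat a$ over $w$. Take $x\in\{1,2\}$ for $w^1$ and $x\in\{7,8\}$ for $w^0$, avoiding the peak of $a$, and give the other agents plain plans. These tuples have values $1$ and $0$, respectively.

Give both tuples the rank of $w$. Give $w^1$ weight $u(w)$ and $w^0$ weight $1-u(w)$. All remaining indices get weight $1$ and a rank above all skeleton ranks. This defines $\mu$.

For $X\subseteq W$, the set $\hat a$ meets $\pi^{-1}X$ iff $A$ meets $X$. In that case
$$\hat a_{\pi^{-1}X}=\{w^0,w^1:w\in A_X\},\qquad EU(\hat a\mid\pi^{-1}X)=\frac1{|A_X|}\sum_{w\in A_X}u(w).$$
Hence the images of the members of $\mathrm{Best}(\pi^{-1}E,\pi^{-1}X)$ are exactly the members of $\mathrm{Best}(E,X)$.

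Thus, for each operator, $\pi$ maps the set over which it quantifies onto the corresponding set of the skeleton. By induction, a tuple and its image satisfy the same formulas. Finally, each agent has at most $|W|(8|W|+1)\max_A|U(A)|$ plans, which gives the size bound. ∎

### C. Representing Conditional Choices

The next lemma combines linear duality, as in Scott's representation theorems [18], with a cycle condition of the kind used in revealed preference theory [16].

Let $E$ be a finite ranked set partitioned into information sets. Let $(X_i)_{i\in I}$ be a finite family of subsets of $E$. For each $i$, let $\mathcal C_i$ be a non-empty collection of information sets that meet $X_i$.

A *mixture at $i$* is a pair $(A,c)$, with $A\in\mathcal C_i$ and $c\in\mathbb Q_{\ge0}^I$, that satisfies Lemma 1(ii) for $X=X_i$. A *circuit* is a non-empty set $J\subseteq I$ with one mixture $(A_i,c_i)$ at each $i\in J$, such that every $c_i$ is supported in $J$ and $(c_{ij})_{i,j\in J}$ is irreducible. The family is *coherent* if, in every circuit, $c_{ij}>0$ implies $A_i\in\mathcal C_j$.

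**Lemma 3.** *For a coherent family there are sets $U(A)$ as in (S3), each of size at most $|I|+1$, such that $\mathrm{Best}(E,X_i)=\mathcal C_i$ for all $i$. Their values can be taken of bit length polynomial in $|E|+|I|$.*

*Proof.* **Ordering the conditions.** We first show that every non-empty $J\subseteq I$ has a non-empty subset $T$ with the following property.

> $(*)$ If $(A,c)$ is a mixture at some $i\in T$, supported in $J$, and $c_j>0$, then $j\in T$ and $A\in\mathcal C_j$.

Draw an edge $i\to j$ on $J$ if some mixture at $i$, supported in $J$, has $c_j>0$. Let $T$ be a strongly connected component with no outgoing edges.

Given $(A,c)$ at $i$ as in $(*)$, select this mixture at $i$. At each other $l\in T$, select a mixture witnessing the first edge of a shortest path from $l$ to $i$. In the graph of the selected mixtures, every vertex of $T$ reaches $i$. So the vertices reachable from $i$ in that graph form a circuit, and coherence gives $(*)$.

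Starting with $J_1=I$, choose such a set $T_s\subseteq J_s$ and put $J_{s+1}=J_s\setminus T_s$. This partitions $I$ into layers $T_1,\dots,T_n$.

**Separation.** Fix $i\in T_s$ and $A\in\mathcal C_i$. Let $N$ be the set of $j\in J_s$ such that $A$ meets $X_j$, and put $e_j=\mathbf 1_{A_{X_j}}$. Call $j\in N$ *excluded* if $j\notin T_s$ or $A\notin\mathcal C_j$. Consider the rational linear program
$$\text{maximize }\sum_{j\text{ excluded}}c_j\quad\text{subject to}\quad\sum_{j\in N}c_je_j=e_i,\quad c\ge0 .$$
The unit vector at $i$ is feasible, and the optimum is $0$ by $(*)$. Linear programming duality gives $y\in\mathbb Q^A$ with
$$y\cdot e_i=0,\qquad y\cdot e_j\ge0\ \ (j\in N),\qquad y\cdot e_j\ge1\ \ (j\text{ excluded}).$$

**The functions.** Proceed from $s=n$ down to $s=1$. Choose a positive rational $f_s$ greater than all values of the functions already defined. For $i\in T_s$ and $A\in\mathcal C_i$, use the vector $y$ above to define
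$$u_{A,i}=f_s-(f_s+1)\,|A|\,y .$$
Let $U(A)$ consist of the zero function and all the functions $u_{A,i}$.

Take $j\in T_r$ and an information set $A$ meeting $X_j$. Consider the mean of $u_{A,i}$ over $A_{X_j}$, where $i\in T_s$.

- If $r<s$, the mean is below $f_r$, by the choice of $f_r$.
- If $r\ge s$ and $j$ is excluded, the mean is negative.
- Otherwise $r=s$ and $A\in\mathcal C_j$. The mean is at most $f_r$, with equality when $i=j$.

So the score of $A$ given $X_j$ is at most $f_r$, with equality iff $A\in\mathcal C_j$. A common increasing affine map moves all values into $(0,1)$.

For the bit length, regard the function values and the thresholds $f_r$ as unknowns. Require all values to lie in $(0,1)$. Require each mean to be equal to or below its threshold, as in the solution just found. This is a feasible system of linear equations and strict inequalities of polynomial size. It therefore has a rational solution of polynomial size [17]. ∎

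### D. Completeness

**Lemma 4.** *Every $\Lambda_i$-consistent formula $\varphi_0\in\mathcal L_i$ is satisfied in a skeleton whose description has length $2^{O(|\varphi_0|^2)}$.*

*Proof.* **The canonical structure.** Consider the maximal consistent sets. The canonical relations for $\Box$, $[\alpha]$ and $K_\alpha$ are equivalence relations. Call their classes canonical moments, actions and information sets. The usual arguments give (IA) and (OAC) (see [2] for the former), and the confluence axiom $\Diamond K\varphi\to K\Diamond\varphi$ gives (Unif-H). Hence there are canonical situations, and $K\Box$ quantifies over them.

For an ought operator $\Delta$, let $\Delta(\Gamma)$ be the set of canonical $\Delta$-successors of $\Gamma$. By normality, $\Delta\varphi\in\Gamma$ iff $\varphi$ belongs to all of them. We use three facts.

- **(C1)** $O(\Gamma)$ depends only on the moment $\mathfrak m$ of $\Gamma$ and is a union of actions in it. The sets $S(\Gamma)$ and $D^\psi(\Gamma)$ depend only on the situation $\mathfrak E$ of $\Gamma$ and are unions of information sets in it. We write $O(\mathfrak m)$, $S(\mathfrak E)$ and $D^\psi(\mathfrak E)$.
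- **(C2)** $O(\mathfrak m)\cap S(\mathfrak E)\ne\emptyset$ whenever $\mathfrak m\subseteq\mathfrak E$.
- **(C3)** Every information set in $D^\psi(\mathfrak E)$ has a member containing $\psi$. If some member of $\mathfrak E$ contains $\psi$, then $D^\psi(\mathfrak E)\neq\emptyset$.

Fact (C1) follows from the first three axioms for $O$ and the four axioms for $\Delta$. If (C2) failed, compactness would give a formula $\varphi$ with $S\varphi,O\neg\varphi\in\Gamma$, contrary to (ConSO). Fact (C3) follows from (Cond), which is not needed when $\psi=\top$, and from $\psi\wedge D^\psi\bot\to\Diamond K\bot$.

**Types.** Let $\Sigma$ be the least set that contains $\varphi_0$ and $\top$, is closed under subformulas, and satisfies these rules:

- with $O_\alpha\varphi$, it contains $[\alpha]\varphi$;
- with $S_\alpha\varphi$ or $D_\alpha^\psi\varphi$, it contains $K_\alpha\varphi$;
- with $B_\alpha^\psi\varphi$ or $D_\alpha^\psi\varphi$, it contains $K_\alpha\neg\psi$.

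Then $|\Sigma|=O(|\varphi_0|)$. The *type* of $\Gamma$ is $\Gamma\cap\Sigma$. For a type $t$, let $\kappa_\alpha(t)$ consist of its formulas whose main operator is $K_\alpha$ or some $B_\alpha^\psi$. Let $\lambda_\alpha(t)$ consist of these and of its formulas whose main operator is $[\alpha]$. Then $\kappa_\alpha$ is constant on canonical information sets, and $\lambda_\alpha$ is constant on canonical actions.

**Ranking types.** Let $\mathfrak a$ be a canonical information set, and let $T$ be the set of types realized in it. We rank $T$ so that, for Boolean combinations $\psi,\chi$ of members of $\Sigma$,
$$B^\psi\chi\text{ belongs to the members of }\mathfrak a\iff\text{all lowest-ranked }\psi\text{-types in }T\text{ satisfy }\chi.\tag{2}$$
This is the standard argument for conditional belief [1, 3]. For $Y\subseteq T$, let $\hat Y$ be the disjunction of the complete $\Sigma$-descriptions of its members. Put
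$$\sigma(Y)=\{t\in T:\neg B^{\hat Y}\neg\widehat{\{t\}}\text{ belongs to the members of }\mathfrak a\}.$$
By normality and $K\varphi\to B^\psi\varphi$, the members of $\mathfrak a$ contain $B^{\hat Y}\hat Z$ iff $\sigma(Y)\subseteq Z$. The axioms $B^\psi\psi$ and $\psi\to\neg B^\psi\bot$ give $\sigma(Y)\subseteq Y$, and $\sigma(Y)\ne\emptyset$ for $Y\ne\emptyset$. Extensionality and the last belief axiom give $\sigma(Y\cap Z)=\sigma(Y)\cap Z$ whenever the right side is non-empty.

Give rank $0$ to $\sigma(T)$, rank $1$ to $\sigma(T\setminus\sigma(T))$, and so on. The last identity shows that $\sigma(Y)$ is the lowest-ranked part of $Y$. Each Boolean combination is known in $\mathfrak a$ to be equivalent to some $\hat Y$, so (2) follows.

**Moments and situations.** A *copy* of a canonical moment $\mathfrak m$ is a fresh set of points $(t,\theta)$, where $t$ is a type realized in $\mathfrak m$ and $\theta:Ags\to\Sigma$ is arbitrary. An atom holds at $(t,\theta)$ iff it belongs to $t$. Two points of a copy are in the same action of $\alpha$ if they agree on $\lambda_\alpha(t)$ and $\theta(\alpha)$. Canonical (IA) gives (IA) in the copy.

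The *depth* of a formula is the nesting depth of $K,B,S,D$ in it, with conditions counted as arguments. Start with a copy of a canonical moment in which some member contains $\varphi_0$. Its *level* is the depth of $\varphi_0$.

Whenever a copy $m$ of $\mathfrak m$, of level $k$, has no $\alpha$-situation yet, create one. Call it $E$, and associate it with the canonical $\alpha$-situation $\mathfrak E\supseteq\mathfrak m$.

- If $k=0$, put $E=m$.
- If $k>0$, let $E$ consist of $m$ and, for each type realized in $\mathfrak E$, a new copy of level $k-1$ of a moment in $\mathfrak E$ realizing that type. We call such an $E$ *full*.

Each copy has at most $2^{|\Sigma|}|\Sigma|^{|Ags|}$ points and directly generates at most $|Ags|\,2^{|\Sigma|}$ copies. So the construction ends with $2^{O(|\varphi_0|^2)}$ points.

Two points of $E$ are in the same information set of $\alpha$ if they agree on $\kappa_\alpha(t)$ and $\theta(\alpha)$. Every canonical information set in $\mathfrak E$ meets every canonical moment in $\mathfrak E$. Hence (S1) holds, with $E$ as a situation.

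Let $\mathrm{Opt}(m)$ consist of the actions containing a point whose type is realized in $O(\mathfrak m)$. Let $\mathrm{Sub}(E)$ consist of the information sets containing a point whose type is realized in $S(\mathfrak E)$. Then (C2) gives (S2).

**Ranks and scores.** In a situation that is not full, use constant ranks and the constant function $1/2$.

Now let $E$ be full, and let $A$ be its information set with $\kappa_\alpha=\kappa$ and $\theta(\alpha)=\psi$. Choose a canonical information set $\mathfrak a_A\subseteq\mathfrak E$ with $\kappa_\alpha=\kappa$. If $\psi$ is the condition of a $D_\alpha$-formula in $\Sigma$, choose $\mathfrak a_A$ inside $D^\psi(\mathfrak E)$ whenever possible.

Every type realized in $\mathfrak a_A$ occurs in $A$. Rank the points with these types by the ranking for $\mathfrak a_A$, and give the other points of $A$ a larger rank.

Write $\langle\chi\rangle$ for the set of points of $E$ whose types satisfy $\chi$. Let $\psi$ be the condition of a $B_\alpha$- or $D_\alpha$-formula in $\Sigma$. Since $K\neg\psi\in\Sigma$, the set $A$ meets $\langle\psi\rangle$ iff some member of $\mathfrak a_A$ contains $\psi$. So (2) gives, for Boolean combinations $\chi$ of members of $\Sigma$,
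$$B^\psi\chi\text{ belongs to the members of }\mathfrak a_A\iff A_{\langle\psi\rangle}\subseteq\langle\chi\rangle.\tag{3}$$

Let $I$ be the set of conditions $\psi$ of $D_\alpha$-formulas in $\Sigma$ with $\langle\psi\rangle\ne\emptyset$. Put
$$X_\psi=\langle\psi\rangle,\qquad \mathcal C_\psi=\{A:\mathfrak a_A\subseteq D^\psi(\mathfrak E)\}.$$
By (C3) and the choice of the sets $\mathfrak a_A$, the collection $\mathcal C_\psi$ is non-empty and its members meet $X_\psi$.

This family is coherent. For $\mathcal L_0$ that is trivial, because $|I|\le1$. For $\mathcal L_1$, take a circuit with conditions $\psi_l$ and mixtures $(A_l,c_l)$. By Lemma 1 and (3), the formula $M_l$ belongs to the members of $\mathfrak a_{A_l}$. Since $\mathfrak a_{A_l}\subseteq D^{\psi_l}(\mathfrak E)$, every member of $\mathfrak E$ contains $\neg D^{\psi_l}\neg M_l$.

Suppose that $c_{ij}>0$. For every $\chi$ such that $D^{\psi_j}\chi$ belongs to the members of $\mathfrak E$, (Max) puts $\chi$ in all members of $\mathfrak a_{A_i}$. Thus $\mathfrak a_{A_i}\subseteq D^{\psi_j}(\mathfrak E)$, as required.

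Lemma 3 now supplies sets $U(A)$ with $\mathrm{Best}(E,\langle\psi\rangle)=\mathcal C_\psi$ for $\psi\in I$. This completes the skeleton within the stated size.

**Truth.** We claim that if $(t,\theta)$ lies in a copy of level $k$, then a formula in $\Sigma$ of depth at most $k$ holds at $(t,\theta)$ iff it belongs to $t$. We argue by induction on the formula. The atomic and Boolean cases are immediate.

Consider $\Box\varphi$ or $[\alpha]\varphi$. If the formula is in $t$, it is in every type of the moment or action, and so is $\varphi$. Otherwise, the type of a canonical counterexample gives a counterexample in the copy.

If $O\varphi\in t$, then $[\alpha]\varphi$ belongs to all members of $O(\mathfrak m)$, and hence to all types in optimal actions. If $O\varphi\notin t$, some member of $O(\mathfrak m)$ omits $\varphi$, and its type occurs in an optimal action.

In the remaining cases $k\ge1$. The relevant situation $E$ is then full, and all its copies have level at least $k-1$. So the induction hypothesis applies to the arguments throughout $E$. The case of $K$ is like that of $[\alpha]$. The case of $S$ is like that of $O$, with $K\varphi$ in place of $[\alpha]\varphi$. The case of $B^\psi$ is (3).

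Finally consider $D^\psi\varphi$. If $\langle\psi\rangle=\emptyset$, the formula is true, and it belongs to $t$ by fullness and (C3). Otherwise the best information sets are those in $\mathcal C_\psi$.

- If $D^\psi\varphi\in t$ and $A\in\mathcal C_\psi$, then $K\varphi$ belongs to the members of $\mathfrak a_A$. Hence it belongs to every type in $A$, and so does $\varphi$.
- If $D^\psi\varphi\notin t$, some $\Gamma\in D^\psi(\mathfrak E)$ omits $\varphi$. Take a point of $E$ with the type of $\Gamma$ and with $\theta(\alpha)=\psi$. It refutes $\varphi$, and its information set $A$ is in $\mathcal C_\psi$ by the choice of $\mathfrak a_A$.

This proves the claim, so $\varphi_0$ holds at a point of the initial copy. ∎

**Proof of Theorem 1.** Lemmas 4 and 2 give $1\Rightarrow3$. The implication $3\Rightarrow2$ is trivial, and Section A gives $2\Rightarrow1$. ∎

**Proof of Theorem 4.** Repeat Lemma 4 without $B$ and $D$, using constant ranks and scores, and count $I$ towards depth. By the intention axioms, the canonical $I$-successors form a non-empty subset $I(\mathfrak E)\subseteq\mathfrak E$ that depends only on $\mathfrak E$.

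For full $E$, let $N(E)$ be the set of its points whose types are realized in $I(\mathfrak E)$. For other $E$, put $N(E)=E$. Let $I$ quantify over $N(E)$. The new case of the truth claim follows from fullness.

Apply the construction of Lemma 2. Give $\pi^{-1}E$ the topology $\{\emptyset,\pi^{-1}N(E),\pi^{-1}E\}$, and give the added moments the indiscrete topology. The result is a finite kiobt-model in which $I$ quantifies over $\pi^{-1}N(E)$. So $\pi$ still preserves truth. ∎

### E. Complexity

**Proof of Theorem 2.** By soundness and Lemmas 2 and 4, a formula $\varphi$ is satisfiable iff it holds in a skeleton with a description of length $2^{O(|\varphi|^2)}$. Guess such a description. Conditions (S1)–(S3) and the truth of $\varphi$ can be checked in time polynomial in its length and $|\varphi|$.

For hardness we use two known facts about $\mathbf{S5}\times\mathbf{S5}$. A bimodal formula is satisfiable in this logic iff it is satisfiable in a finite frame with two commuting equivalence relations [19, 5]. This satisfiability problem is NEXPTIME-hard [10].

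Read the two modalities as $\Box$ and $K_\alpha$. In every model their relations commute, by (Unif-H). Conversely, a finite commuting frame becomes a skeleton. Its two partitions give the moments and the information sets of $\alpha$, and their non-empty intersections give her actions. Other agents have whole moments as actions and information sets. Make everything optimal, and use constant ranks and scores. By Lemma 2, the two notions of satisfiability coincide on this fragment. ∎

### F. Proof of Theorem 3

**(a)** Fix $N\ge2$. Let $A=\{1,\dots,N\}$, and let $W=A\cup\{b\}$ be a single moment. The actions and information sets of $\alpha$ are $A$ and $\{b\}$. Any other agent has only $W$, which is best given every non-empty set. Ranks are constant, and everything belongs to $\mathrm{Opt}$ and $\mathrm{Sub}$.

Call $X\cap A$ the *trace* of $X$. Call $X$ *special* if its trace is empty or has $N-1$ elements. For $\alpha$, stipulate
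$$\mathrm{Best}(W,X)=\begin{cases}\emptyset&\text{if }X=\emptyset,\\ \{\{b\}\}&\text{if }X\text{ is special and }b\in X,\\ \{A\}&\text{otherwise.}\end{cases}$$
Call this structure $\mathfrak F_N$. The formulas true throughout $\mathfrak F_N$ under all valuations are closed under the four rules.

*An instance of (Max) fails in $\mathfrak F_N$.* Let atoms $\psi_0$, $\psi_l$ and $\chi$ denote $W$, $W\setminus\{l\}$ and $\{b\}$, for $1\le l\le N$. Put $c_{0l}=1/(N-1)$ and $c_{l0}=1$, with all other entries zero. This matrix is irreducible. The set $A$ is best given $\psi_0$ and satisfies $M_0$. The set $\{b\}$ is best given $\psi_l$ and satisfies $M_l$. But $D^{\psi_1}\chi$ is true and $D^{\psi_0}(M_0\to\chi)$ is false.

*Any family of fewer than $N$ non-empty sets is coherent for the stipulated choices.* It suffices to show that $\mathrm{Best}$ is constant on each circuit.

Suppose first that all sets in the circuit are special. A set containing $b$ has its mixture on $\{b\}$, so its edges lead only to sets containing $b$. By irreducibility, all or none of the sets contain $b$, and $\mathrm{Best}$ is constant.

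Otherwise, let $Z$ be minimal under inclusion among the traces of non-special sets in the circuit. A mixture at a set with trace $Z$ writes $\mathbf 1_Z$ as a positive combination of indicators of non-empty traces contained in $Z$. Each of these traces is $Z$ or some $A\setminus\{l\}$.

Suppose that the second kind occurs. Then $Z=A$, and the terms of that kind sum to a constant function $\sum_ld_l\mathbf 1_{A\setminus\{l\}}$ on $A$, with some $d_l>0$. Its value at $l$ is $\sum_rd_r-d_l$, so all the $d_l$ are equal and positive. That requires $N$ different sets, a contradiction.

Hence edges from trace $Z$ lead only to trace $Z$. By irreducibility, all sets in the circuit have this trace, and $\mathrm{Best}$ is again constant.

Now let $\varphi$ be valid, with fewer than $N$ occurrences of $D$-operators. Fix a valuation on $\mathfrak F_N$. Apply Lemma 3 to the non-empty truth sets of the $D_\alpha$-conditions in $\varphi$. This gives a skeleton that agrees with $\mathfrak F_N$ on all subformulas of $\varphi$. By Lemma 2, $\varphi$ is true at every point of that skeleton, and hence of $\mathfrak F_N$.

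So any finite set of validities holds in $\mathfrak F_N$ for large $N$, and cannot derive all instances of (Max).

**(b)** Let $\vartheta$ be the conjunction of
$$S\big(\neg p\wedge(Kr\vee K\neg r)\big),\qquad K\Box\big((q\to Or)\wedge(\neg q\to O\neg r)\big),$$
$$Dp,\qquad\neg D(Bq\vee B\neg q),\qquad\neg D^q\neg Bq,\qquad\neg D^{\neg q}\neg B\neg q .$$

To satisfy $\vartheta$, take a skeleton with two moments $m=\|q\|$ and $m'=\|\neg q\|$, and singleton actions. It has five information sets $A_1,\dots,A_5$, each with one point in each moment. Let $\|r\|=A_1$ and $\|p\|=A_3\cup A_4\cup A_5$. Put
$$\mathrm{Sub}=\{A_1,A_2\},\qquad \mathrm{Opt}(m)=\{A_1\cap m\},\qquad \mathrm{Opt}(m')=\{A_2\cap m'\}.$$
The points in $A_4\cap m'$ and $A_5\cap m$ have rank $1$, and all others have rank $0$. Use the constant function $1/3$ on $A_1,A_2$, and $2/3$ on the other information sets. Then $\vartheta$ holds, so it is satisfiable by Lemma 2.

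Suppose that $\vartheta$ holds in a model with at most two values. After an increasing affine change, we may assume that they lie in $\{0,1\}$. Some unconditionally best $A$ gives positive probability to both $q$ and $\neg q$. Let $f$ be its expected utility. The last two conjuncts and the argument of Section 3.1 give
$$EU(A\mid\|q\|)=EU(A\mid\|\neg q\|)=f .$$

Since $A\subseteq\|p\|$, the first conjunct shows that $A$ is dominated by an undominated $A'\subseteq\|\neg p\|$. By $Dp$, the set $A'$ is not best, so $f>0$. Thus $A$ has a $q$-index and a $\neg q$-index of value $1$.

With one agent there is only one state at each moment. So $A'$ has value $1$ throughout its intersections with the moments of these two indices, and its actions there are optimal. By the second conjunct, $A'$ contains both an $r$-index and a $\neg r$-index. This contradicts the first conjunct. ∎

## References

1. A. Baltag and S. Smets. Probabilistic dynamic belief revision. *Synthese* 165, 2008.
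2. N. Belnap, M. Perloff and M. Xu. *Facing the Future*. Oxford University Press, 2001.
3. O. Board. Dynamic interactive epistemology. *Games and Economic Behavior* 49, 2004.
4. G. Cignarale. From actions to obligations: a deontic action model logic. arXiv:2605.26739, 2026.
5. D. Gabbay, A. Kurucz, F. Wolter and M. Zakharyaschev. *Many-Dimensional Modal Logics: Theory and Applications*. Elsevier, 2003.
6. P. Gärdenfors. Qualitative probability as an intensional logic. *Journal of Philosophical Logic* 4, 1975.
7. J. Horty. *Agency and Deontic Logic*. Oxford University Press, 2001.
8. J. Horty. Epistemic oughts in stit semantics. *Ergo* 6, 2019.
9. R. Jeffrey. *The Logic of Decision*. McGraw-Hill, 1965.
10. M. Marx. Complexity of products of modal logics. *Journal of Logic and Computation* 9, 1999.
11. Y. Murakami. Utilitarian deontic logic. *Advances in Modal Logic*, 2004.
12. J. Pearl. From conditional oughts to qualitative decision theory. *UAI*, 1993. arXiv:1303.1455.
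13. A. I. Ramírez Abarca. A logic-based analysis of responsibility. *TARK*, 2023. arXiv:2307.05070.
14. A. I. Ramírez Abarca and J. Broersen. A logic of objective and subjective oughts. *JELIA*, 2019. arXiv:1903.10577.
15. A. I. Ramírez Abarca and J. Broersen. A deontic stit logic based on beliefs and expected utility. *TARK*, 2021. arXiv:2106.11506.
16. M. K. Richter. Revealed preference theory. *Econometrica* 34, 1966.
17. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
18. D. Scott. Measurement structures and linear inequalities. *Journal of Mathematical Psychology* 1, 1964.
19. K. Segerberg. Two-dimensional modal logic. *Journal of Philosophical Logic* 2, 1973.
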